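\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\blue}{\mathsf{b}}
\newcommand{\red}{\mathsf{r}}

\title{\LARGE\bf A Short Termination Proof for XDO\\ in Adversarial Graph Traversal Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the termination of Extensive-Form Double Oracle (XDO) in adversarial graph traversal, a game with private information on both sides and no fixed horizon. Rostobaya, Berneburg and Shishika state that XDO with suitable default strategies reaches an $\epsilon_2$-Nash equilibrium in finitely many iterations when restricted games are solved to accuracy $\epsilon_1<\epsilon_2/2$. We give a short proof that needs only $\epsilon_1<\epsilon_2$. It interrupts a best response at its first new action and counts the places where this can happen. Like the original analysis, it uses that the traveler reverts to its default when the adversary leaves the restricted game. This property is not automatic when the adversary has several types, so we also prove the theorem without it, for every game, under a tie-breaking rule. Finally, we show by example that the statement is false if both the property and the rule are dropped.
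\end{abstract}

\section{Introduction}
\noindent
Double oracle methods solve a large game through a growing sequence of small ones~\cite{mcmahan}. In a finite game they terminate for a simple reason: every unsuccessful iteration adds something new, and there are only finitely many things to add. When the players themselves decide how long the game lasts, this count is no longer available.

Such a setting is \emph{Adversarial Graph Traversal} (AGT)~\cite{berneburg}, where Blue travels to a goal while Red changes the edge costs. Rostobaya, Berneburg and Shishika~\cite{rbs} gave both players private types and adapted the XDO algorithm of~\cite{xdo} to this game. Their Theorem~1 states that the algorithm returns an $\epsilon_2$-Nash equilibrium after finitely many iterations if each restricted game is solved to accuracy $\epsilon_1<\epsilon_2/2$.

Earlier results do not directly give this guarantee. The counting arguments of~\cite{xdo,bosansky} are for finite trees, and the compactness argument of~\cite{adam} is for continuous payoffs. Problems with positive costs can be approximated by cutting off the horizon~\cite{chatterjee,tomasek}, but XDO imposes no cutoff. The only proof we know is the one in~\cite{rbs}. It splits the payoff at a deterministic time, asserts a uniform bound on the continuation values at that time, and combines this with a tail estimate for the length of play.

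We instead interrupt each play at the moment a best response first uses a new action. Two lines of inequalities then show that a profitable best response does so before much cost has been paid, and the finite count applies again. We never estimate a continuation value of the restricted equilibrium. The count is from~\cite{xdo}. Switching a best response to the default strategy, and using the smallest edge cost to limit the length of play, are ideas from~\cite{rbs}.

The statement itself needs one clarification. The analysis in~\cite{rbs} takes for granted that Blue plays its default once Red leaves the restricted game. This can fail when one Red type imitates another. Termination then depends on how ties between best responses are broken, an effect known to influence the running time of double oracle in finite games~\cite{zhang}.

The contributions of this paper are: (i) a short, self-contained proof of the termination theorem under the property used in~\cite{rbs}, with the weaker requirement $\epsilon_1<\epsilon_2$ and an explicit iteration bound; (ii) a tie-breaking rule under which the same proof covers every AGT game without that property; and (iii) an example showing that the theorem cannot hold with no such condition.

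\section{Problem Formulation}
\noindent
We recall the model of~\cite{rbs}.

\paragraph*{Notation}
The players are $i\in\{\red,\blue\}$, for Red and Blue, and $-i$ is the opponent of $i$.

\subsection{Complete-information Game}
\noindent
A directed graph on $N$ nodes carries $K$ positive weight functions $w^1,\dots,w^K$, which define the terrain graphs $G^1,\dots,G^K$. Let $c>0$ be the smallest of all the weights. Play starts from a given node and terrain graph. At even times Blue moves along an edge and pays its current weight. At odd times Red selects the next terrain graph among the out-neighbors of the current one in an \emph{action graph}, which has a self-loop at every node. The game ends when Blue enters its goal set, which is reachable from every node.

\subsection{Incomplete-information Game}
\noindent
Nature draws a private type $\theta^i$ for each player from a finite set, according to known priors. Blue's type determines its goal set, and Red's type determines its action graph. The history $h$ of actions is public, so an info set of player $i$ is a pair $I=(\theta^i,h)$. Its \emph{time} is the length of $h$. A strategy assigns a distribution over legal actions to each of the player's info sets.

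For a profile $\gamma=(\gamma^\red,\gamma^\blue)$, let $J(\gamma)\in[0,\infty]$ be Blue's expected total cost. The utilities are $U^\red=J$ and $U^\blue=-J$.

\begin{definition}[$\epsilon$-Nash equilibrium]
A profile is an $\epsilon$-NE if neither player can raise its utility by more than $\epsilon$ by changing its own strategy.
\end{definition}

\section{Solution Method}

\subsection{XDO Algorithm \cite{xdo,rbs}}
\noindent
At iteration $\tau$, player $i$ has a population $\hat\Gamma^i_\tau$ of pure strategies. We call an action \emph{listed} at an info set if some member of the population plays it there. The \emph{restricted game} allows only listed actions. Algorithm~\ref{alg} solves it by Counterfactual Regret Minimization (CFR)~\cite{cfr}. It then extends the solution by playing a pure default strategy $\tilde\gamma^i$ at every info set that does not occur in the restricted game.

\begin{algorithm}
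\caption{XDO for the AGT game}\label{alg}
\begin{algorithmic}[1]
\State Set $\hat\Gamma^i_0=\{\tilde\gamma^i\}$ for both $i$
\For{$\tau=0,1,2,\dots$}
\State Form the restricted game of $\hat\Gamma_\tau$
\State Compute an $\epsilon_1$-NE of it by CFR
\State Extend this by the defaults to a profile $\gamma$
\State Find a pure best response $\beta^i$ to $\gamma^{-i}$ for both $i$
\State Return $\gamma$ if $U^i(\beta^i,\gamma^{-i})\le U^i(\gamma)+\epsilon_2$ for both $i$
\State Set $\hat\Gamma^i_{\tau+1}=\hat\Gamma^i_\tau\cup\{\beta^i\}$ for both $i$
\EndFor
\end{algorithmic}
\end{algorithm}

Default actions are always listed, and a listed action stays listed.

\subsection{Default strategies}
\noindent
The defaults are those of~\cite{rbs}. Red's default keeps the current terrain graph. Blue's default follows a shortest path to its goal set under the weights $\bar w=\max_k w^k$. Let $D$ be the largest $\bar w$-length of such a path, over all starting nodes and Blue types. From any history, and whatever Red does, Blue's default ends the game within $2N$ time steps at a further cost of at most $D$.

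\subsection{Leaving the restricted game}
\noindent
The following property is used in~\cite[Appendix~A]{rbs} as a fact about the algorithm.

\smallskip\noindent
\textbf{(F) Fallback.} \emph{Once Red has played an unlisted action, $\gamma^\blue$ plays the default for the rest of the game.}
\smallskip

It holds when Red has one type, since Blue's later info sets then lie outside the restricted game. For the same reason it holds with any number of types if Red's lists are pooled, so that an action listed for one type at $h$ is listed for every type that may legally play it at $h$. Without pooling it can fail, because Blue may attribute the action to a type for which it is listed.

An alternative to (F) is to fix a choice that line~6 leaves open. Let $n_\tau$ be a time by which $\gamma^\blue$ ends the game against every Red strategy; Proposition~\ref{prop:finite} provides one. Red's actions from time $n_\tau$ on do not affect its payoff, so the following rule is compatible with best responding in every AGT game.

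\smallskip\noindent
\textbf{(T) Tie-breaking.} \emph{At info sets of time at least $n_\tau$, $\beta^\red$ plays an unlisted action whenever there is one.}

\section{Theoretical Results}
\noindent
We first check that each iteration is a finite computation, and then that there are finitely many iterations.

\subsection{Bounded Computation per Iteration}

\begin{prop}\label{prop:finite}
At every iteration, $\beta^\blue$ can be chosen to agree with $\tilde\gamma^\blue$ from some time on. With such choices, every restricted game is finite, $n_\tau$ exists, and both best responses are found on finite trees.
\end{prop}
\begin{proof}
See Appendix~A.
\end{proof}

\subsection{Finite Time Convergence}

\begin{theorem}\label{thm}
Let $0\le\epsilon_1<\epsilon_2$, and let line~4 return any $\epsilon_1$-NE of the restricted game. If (F) or (T) holds at every iteration, then Algorithm~\ref{alg} terminates after finitely many iterations and returns an $\epsilon_2$-NE of the AGT game.

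Under (F), the number of iterations that fail the test in line~7 is at most the number of pairs of an info set and an action with time less than $2B/c$, where
\[
B=\frac{D(D+2\epsilon_1)}{\epsilon_2-\epsilon_1}.
\]
\end{theorem}
\begin{proof}
See Appendix~B.
\end{proof}

Case (F) is Theorem~1 of~\cite{rbs} with the property used there made explicit, and with $\epsilon_1<\epsilon_2/2$ relaxed to $\epsilon_1<\epsilon_2$. Case (T) gives the same conclusion for Algorithm~\ref{alg} as printed, with no condition on the game, the priors or the solver.

\section{Illustrative Example}
\noindent
This section is not needed for Theorem~\ref{thm}. It shows that (F) and (T) cannot both be dropped.

Take three nodes $u,v,g$, with goal $g$. The edges $u\to v$ and $v\to u$ always cost~$1$. In the terrain graph $G^u$, the edge $u\to g$ costs~$4$ and $v\to g$ costs~$1$; in $G^v$ these two costs are exchanged. Play starts at $(u,G^u)$. Blue has one type, and either \emph{exits} to $g$ (its default) or \emph{crosses} to the other node. Red either \emph{stays} (its default) or \emph{switches} graphs. Red has two types with the same action graph, and type~2 has prior $1/100$.

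\begin{prop}\label{prop:example}
In this game, with $\epsilon_1=1/5$ and $\epsilon_2=1$, the best responses can be chosen so that every restricted game is finite and Algorithm~\ref{alg} never terminates. Here line~4 is CFR with a uniform start and simultaneous updates, stopped at the first round whose average profile is an $\epsilon_1$-NE.
\end{prop}
\begin{proof}
See Appendix~C.
\end{proof}

In this run, type~2 is always allowed to chase Blue for much longer than type~1. Blue's restricted strategy prolongs the chase with a small probability, which costs little because type~2 is rare. In the full game, type~1 imitates type~2 and gains more than $\epsilon_2$.

\section{Conclusion}
\noindent
Termination of XDO in the AGT game follows from one observation: a best response that gains more than $\epsilon_2$ must use a new action at a history of bounded cost. This gives a short proof of the main theorem of~\cite{rbs} under its fallback property, and for all AGT games under a tie-breaking rule. With several Red types and unconstrained tie-breaking, the statement is false. We have not determined which other tie-breaking rules suffice in that case.

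\appendix

\subsection{Proof of Proposition~\ref{prop:finite}}
\noindent
Suppose that every strategy in $\hat\Gamma^\blue_\tau$ agrees with the default from time $m$ on. This holds for $\tau=0$ with $m=0$. Then every play of the restricted game, and every play against $\gamma^\blue$, ends by time $n_\tau=m+2N$. So the restricted game and Red's best-response problem are finite.

From time $n_\tau$ on, $\gamma^\red$ plays the default and the terrain graph is frozen. A shortest path in that graph is then an optimal continuation for Blue, whatever Red's type. Backward induction over the earlier times gives a pure best response that ends the game by time $n_\tau+2N$. We may set it equal to the default from that time on, which completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm}}
\noindent
A profile that passes the test in line~7 is an $\epsilon_2$-NE by definition, so only termination needs proof. Assume (F) first.

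Consider an iteration in which the best response $\beta=\beta^i$ gains more than $\epsilon_2$, and write $J^*=J(\gamma)$. Blue may deviate to its default in the restricted game, so $J^*\le D+\epsilon_1$.

Play $\beta$ against $\gamma^{-i}$, and interrupt the play just before $\beta$ first takes an unlisted action. Let $q$ be the probability of an interruption. Let $x$ be the expected cost paid up to the interruption, counting the whole cost of uninterrupted plays. Let $\hat\beta$ be the strategy that follows $\beta$ up to that moment and the default from then on. It uses only listed actions, so it gains at most $\epsilon_1$ against $\gamma^{-i}$.

Both $\beta$ and $\hat\beta$ lead to a cost of at least $x$. If Blue plays its default from the interruption on, the cost is at most $x+qD$. This applies to $\hat\beta$ when $i=\blue$, and by (F) to $\beta$ when $i=\red$. Hence
\begin{align*}
i=\blue:\quad & x+\epsilon_2\le J(\gamma^\red,\beta)+\epsilon_2<J^*,\\
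& J^*\le J(\gamma^\red,\hat\beta)+\epsilon_1\le x+qD+\epsilon_1;\\[2pt]
i=\red:\quad & x-\epsilon_1\le J(\hat\beta,\gamma^\blue)-\epsilon_1\le J^*,\\
& J^*<J(\beta,\gamma^\blue)-\epsilon_2\le x+qD-\epsilon_2.
\end{align*}
In both cases,
\[
qD>\epsilon_2-\epsilon_1\qquad\text{and}\qquad x\le J^*+\epsilon_1\le D+2\epsilon_1 .
\]
So $q>0$, and the mean cost already paid, conditional on an interruption, is at most $x/q<B$. Some interruption therefore occurs at a history of cost less than $B$. Each Blue move costs at least $c$, so that history has length less than $2B/c$.

Thus every failing iteration lists, in line~8, a new action at an info set of time less than $2B/c$. There are finitely many such actions, which proves termination and the bound under (F).

Now assume (T), and suppose that the run is infinite. Red has at most $K$ actions at each info set. After $K$ iterations, all of them are listed at every info set of time at least $\max_{\tau<K}n_\tau$. Only finitely many Red actions remain unlisted, so from some iteration on $\beta^\red$ uses listed actions only and gains at most $\epsilon_1$. Every later iteration then falls under the case $i=\blue$, which did not use (F) and can occur only finitely often. This is a contradiction. \qed

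\subsection{Proof of Proposition~\ref{prop:example}}
\noindent
In each round, CFR plays actions in proportion to the positive parts of their cumulative counterfactual regrets. Against any fixed opposing strategy, its average strategy after $M$ rounds has the mean payoff of the $M$ iterates~\cite{cfr}.

Let $z_k$ be the history of $k$ crossings, each answered by a switch, and let $z_k'$ be $z_k$ followed by a crossing. Let $\mathcal R(\ell,L)$ be the restricted game whose listed non-default actions are:
\begin{itemize}
\item crossing at $z_k$ for $k<L$;
\item switching at $z_k'$ for $k<\ell$, for type~1;
\item switching at $z_k'$ for $k<L$, for type~2.
\end{itemize}

At iteration $0$, Blue exits and pays~$4$. Any strategy that crosses and then exits when Red stays pays~$2$ and is a best response, so the test fails. Every Red strategy is a best response. We may therefore choose best responses that produce $\mathcal R(100,100^2)$. It suffices to show that an iteration on $\mathcal R(\ell,L)$, with $\ell\ge100$ and $L=100\ell$, fails the test and can be followed by $\mathcal R(L,100L)$.

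Let $\sigma$ be the Red strategy that switches exactly where switching is listed. We use two facts.

(a) Against a Blue strategy of the restricted game, staying at $z_k'$ leaves a remaining cost of~$1$, while switching leaves at least~$2$. So $\sigma$ is always a restricted best response. In the full game, any strategy that switches at all $z_k'$ with $k<L$ is a best response.

(b) Against $\sigma$, exiting at $z_0$ costs~$4$, and any strategy that crosses at $z_0$ costs at least~$5$. Any restricted strategy costs at most $4+\ell+L/100=4+2\ell$.

\emph{The iterates.} Round~1 is uniform and reaches every info set of the restricted game. By (a), Red plays $\sigma$ from round~2 on. In round~1, backward induction shows that the remaining cost at each $z_k$ is at most~$4$, and that crossing, where listed, costs at most $1+\frac12\cdot1+\frac12\cdot4<4$. So in round~2 Blue crosses at every $z_k$ with $k<L$.

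Let $r_{\rm cross}$ and $r_{\rm exit}$ be the regrets at $z_0$. In round~1, crossing there costs at least $5/2$, so afterwards $0<r_{\rm cross}=-r_{\rm exit}\le3/4$. Round~2 raises $r_{\rm exit}$ by at least $\ell-2$. By (b), from round~2 on $r_{\rm exit}$ never falls and $r_{\rm cross}$ never rises. In round~3 Blue thus exits at $z_0$ with probability at least $3/4$, and by (b) $r_{\rm cross}$ falls by at least $3/4$. From round~4 on, Blue exits at $z_0$.

\emph{The stopping round $M$.} In an $\epsilon_1$-NE, Blue pays at most $4+2\epsilon_1<9/2$ against $\sigma$. The average of one or two rounds crosses at $z_0$ with probability at least $1/2$, so it pays at least $9/2$. Hence $M\ge3$.

After any number $s\ge3$ of rounds, Red's average gives $\sigma$ weight at least $2/3$. Crossing at $z_0$ then costs at least $\frac23\cdot5+\frac13\cdot2=4$, so exiting at $z_0$ is a best response in the full game. By (a) and (b), Red obtains at most $4+6\ell/s$ in the restricted game against Blue's average. The average profile is therefore a $(6\ell/s)$-NE, and $M\le30\ell$.

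\emph{The test.} If both types switch at all $z_k'$ with $k<L$, the cost is $4$ plus the number of crossings. Round~2 alone contributes $L/M\ge10/3$ expected crossings. Since $J(\gamma)\le4+\epsilon_1$, Red gains more than~$1$ and the test fails.

Finally, let $\beta^\red$ switch at $z_k'$ for $k<L$ as type~1, and for $k<100L$ as type~2. Let $\beta^\blue$ cross at $z_k$ for $L\le k<100L$. Let both play the default elsewhere, so that $\beta^\blue$ exits at $z_0$. These are best responses, and they produce $\mathcal R(L,100L)$. \qed

\end{document}
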